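\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,xspace}
\usepackage[square,authoryear]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{assp}{Assumption}

\newcommand{\Rodeo}{\textsc{Rodeo}\xspace}
\newcommand{\CDRodeo}{\textsc{CDRodeo}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rel}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}_n}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\Hhp}{\mathcal{H}_{\mathrm{hp}}}
\newcommand{\fX}{\tilde f_X}

\title{\bf A short proof of the convergence theorem for \CDRodeo\\
in sparse conditional density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} This paper concerns \CDRodeo, a greedy bandwidth
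selector for pointwise conditional density estimation. \citet{N18} showed that
it detects the $r$ relevant components of a $p$-regular conditional density and
converges at the rate $n^{-p/(2p+r)}$, up to a logarithmic factor. We give a
short, self-contained proof, under the same assumptions, with the same
logarithmic factor and a smaller constant. It consists of one Chernoff bound,
one Taylor formula in a single variable, and a deterministic argument on the
tests. We also correct two misprints in the published range of the selected
bandwidth, and show that both corrections are needed.

\section{Introduction}

\subsection{Motivations}

Let $f$ be the conditional density of a random vector $Y$ given a random vector
$X$, and let $d$ be the dimension of $(X,Y)$. Kernel estimation of $f$ from $n$
observations meets two obstacles when $d$ grows. The rate $n^{-p/(2p+d)}$ for
regularity $p$ becomes slow, and a search over a grid of $d$-dimensional
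bandwidths becomes too expensive. Theorem~2 of \citep{N18} says that \CDRodeo
avoids both when $f$ depends locally on $r$ unknown components. The algorithm
follows a single path of $O(\log n)$ bandwidths, and its error is of order
$n^{-p/(2p+r)}$ up to a power of $\log n$.

The reason for this is easy to describe: each test of the algorithm compares the
bias due to one component with a level slightly above the noise. The published
proof is nevertheless long. Our purpose is to give a complete proof that stays
close to this description.

\subsection{Existing analyses}

\Rodeo was designed for regression by \citet{LW08} and adapted to density
estimation by \citet{LLW07}, in both cases for $p=2$. \citet{N18} combined it
with the kernel estimators of \citet{BLR16} to treat conditional densities and
every integer $p\geq1$.

The proof in \citep{N18} is the closest work to ours, and the only proof of this
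theorem that we know. It studies the estimator and its derivatives separately,
first with the true marginal density of $X$ (Lemmas~5 and~6 there). This takes
four applications of Bernstein's inequality and two of a telescoping Taylor
expansion with iterated integral remainders (Lemma~9). Two perturbation bounds
then restore the estimated marginal density (Lemma~7). Finally the run is
followed through three phases, on an event built from the anticipated path
(Proposition~8).

\citet{NLR22} later introduced a variant that can also enlarge the bandwidth and
that adapts to an unknown smoothness larger than $1$. Their hypotheses are
different, and include a monotonicity condition on the expected derivatives of
the estimator.

\subsection{Our strategy and contributions}

Three observations remove most of the work.
\begin{enumerate}[label=(\roman*)]
\item \emph{The estimation of the marginal density can be absorbed into the
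kernel.} The estimator and its derivatives are all kernel sums. If the weights
have relative error at most $\eta$, the sum with kernel $G$ is at most the
exactly weighted sum with kernel $G+\eta|G|$. A single one-sided Chernoff bound
therefore replaces the four Bernstein inequalities and both perturbation bounds.
\item \emph{The mean is a smooth function of the bandwidth, down to bandwidth
zero.} We expand this function in one bandwidth component, instead of expanding
$f$ in $d$ variables. This gives its gradient, and the bias follows by
integration.
\item \emph{The path need not be known in advance.} The noise is negligible
compared with the threshold on the whole grid of bandwidths. Every test is
therefore governed by an explicit monomial, and two inequalities on this
monomial locate the output. No variance constant has to be tracked.
\end{enumerate}

The comparison of expected derivatives with thresholds, which gives lower and
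upper stopping times, comes from \citep{LW08} and \citep{N18}. Writing the bias
as the integral of its gradient is the idea that motivates \Rodeo in
\citep[Section~2]{LW08}, and \citet{NLR22} also control the bias through its
derivatives. Deviation bounds that are uniform in the bandwidth are classical
\citep{EM05}, as are bracketing and Chernoff's method. Our contribution is the
short proof built from these ideas. It uses no result of the papers above.

\subsection{Overview}

Section~\ref{sMethod} recalls the algorithm and Section~\ref{sResults} states
the theorem. Section~\ref{sExamples} explains by examples the two corrections to
the published statement; it is not needed for the proofs, which are in
Section~\ref{sProofs}.

\section{\CDRodeo method}\label{sMethod}

The data $W_i=(X_i,Y_i)$, $1\leq i\leq n$, are i.i.d.\ in
$\R^{d_1}\times\R^{d_2}=\R^d$, with density $(u,v)\mapsto f_X(u)f(u,v)$, where
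$f_X$ is the density of $X_i$. The target is $f(w)$ at a fixed point $w=(x,y)$.
Ordinary density estimation is the case $d_1=0$, $f_X\equiv1$. Products and
quotients of vectors are taken componentwise, and we write
\[
L:=\log n,\qquad V_h:=h_1\cdots h_d .
\]

\paragraph{Kernel estimators.}
Given a kernel $K:\R\to\R$ and an estimator $\fX$ of $f_X$, put
\[
\hat f_h(w):=\frac1{nV_h}\sum_{i=1}^n\frac1{\fX(X_i)}
\prod_{k=1}^dK\Big(\frac{w_k-W_{ik}}{h_k}\Big),
\qquad
Z_{hj}:=\frac{\partial}{\partial h_j}\hat f_h(w).
\]
Here and below, a summand is zero whenever its kernel factor is zero.

\paragraph{Bandwidth selection.}
Given $h_0>0$, $\beta\in(0,1)$ and thresholds $\lambda_{hj}$, \CDRodeo runs as
follows.
\begin{enumerate}
\item Start from $h=(h_0,\dots,h_0)$, with all components active.
\item While some component is active and $V_h\geq L/n$, test all active
components at the current $h$. \emph{Shrink} those with
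$|Z_{hj}|\geq\lambda_{hj}$, by $h_j\leftarrow\beta h_j$, and \emph{deactivate}
the others.
\item Return the final bandwidth $\hat h$ and the estimate $\hat f_{\hat h}(w)$.
\end{enumerate}
The loop terminates, since each round either multiplies $V_h$ by at most $\beta$
or leaves no active component. All tests of a round use the same $h$, as in the
analysis of \citep{N18}. Updating $h$ after each test is treated at the end of
Section~\ref{sExamples}.

\section{Theoretical results}\label{sResults}

\subsection{Assumptions}

The kernel has compact support. Let $S$ be the smallest closed interval
containing $0$ and $\operatorname{supp}K$, and let
\[
\U(w):=w-L^{-1}S^d,\qquad \U(x):=x-L^{-1}S^{d_1}.
\]
In \citep{N18} these sets are written with $\operatorname{supp}K$ in place of
$S$. The proofs there use that $\U(w)$ contains the windows of all smaller
bandwidths, which amounts to $S=\operatorname{supp}K$. The following assumptions
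are those of \citep{N18}, and are required for $n$ large.

\begin{assp}[Lower bound on $f_X$]\label{A1}
$\delta:=\inf_{\U(x)}f_X>0$.
\end{assp}
\begin{assp}[Sparsity]\label{A2}
On $\U(w)$, the function $f$ depends only on the components in a set
$\rel\subset\{1,\dots,d\}$ of cardinality $r$, called relevant.
\end{assp}
\begin{assp}[Regularity]\label{A3}
For a known integer $p\geq1$, $f$ is $\mathcal C^p$ on $\U(w)$, and
$\partial_j^pf(w)\neq0$ for every $j\in\rel$.
\end{assp}

\noindent The boxes $\U$ decrease with $n$, so $\delta^{-1}$ and the supremum
norm $\|f\|_{\infty,\U(w)}$ remain bounded.

\subsection{Conditions on the estimator of $f_X$}\label{sCond}

As in \citep{N18}, we require that, for some constant $M_X$,
\begin{enumerate}[label=(\roman*)]
\item $\inf_{\U(x)}\fX>0$;
\item $\PP\big(\sup_{\U(x)}|f_X/\fX-1|>\eta\big)\leq e^{-L^{5/4}}$, where
$\eta:=M_X\sqrt{L^d/n}$.
\end{enumerate}
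When $f_X$ is known, $\fX=f_X$ qualifies. We do not need $\fX$ to be independent
of the $W_i$.

\subsection{Choice of the parameters}

The kernel $K$ is $\mathcal C^1$, compactly supported and of order $p$. That is,
$\int K=1$, $\int t^sK(t)\,dt=0$ for $1\leq s<p$, and
$\mu:=\int t^pK(t)\,dt\neq0$. Fix $\beta\in(0,1)$ and $a>1$. With
$J(t):=K(t)+tK'(t)$, take
\[
h_0:=\frac1L,\qquad
\lambda_{hj}:=\frac{C_\lambda}{h_j}\sqrt{\frac{L^a}{nV_h}},\qquad
C_\lambda:=4\|J\|_2\|K\|_2^{d-1}.
\]

\subsection{Main results}

Set
\[
\varepsilon_n:=\frac{(\log n)^{d-r+a}}{n},\qquad
c_j:=\frac{|\mu\,\partial_j^pf(w)|}{(p-1)!},
\]
so that $c_j>0$ exactly when $j\in\rel$. Let $c_{\min}$ and $c_{\max}$ be the
extreme values of $c_j$ over $\rel$. The quantities of \citep{N18}, which
presuppose $r\geq1$, are
\begin{align*}
C_\tau&:=\Big(\frac{4C_\lambda}{c_{\min}}\Big)^2,&
\tau_n&:=\frac{1}{(2p+r)\log(1/\beta)}\log\frac{n}{C_\tau L^{2p+d+a}},\\
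C_T&:=\Big(\frac{c_{\min}}{24\,c_{\max}}\Big)^2,&
T_n&:=\tau_n+\frac{\log(1/C_T)}{(2p+1)\log(1/\beta)},
\end{align*}
and
\begin{align*}
C&:=2rC_\tau^{\frac p{2p+r}}\int\frac{|t^pK(t)|}{p!}\,dt\;
\max_{k\in\rel}\|\partial_k^pf\|_{\infty,\U(w)}\\
&\qquad+4\|K\|_2^d\,\|f\|_{\infty,\U(w)}^{1/2}\,\delta^{-1/2}\,
C_T^{\frac{-r}{2(2p+1)}}C_\tau^{\frac{-r}{2(2p+r)}} .
\end{align*}
For an integer $N$, let $\Hhp(N)$ be the set of bandwidths
$(h_0\beta^{\theta_j})_{j\leq d}$ with $\theta_j=0$ for $j\notin\rel$ and
$\theta_j\in\{\lfloor\tau_n\rfloor+1,\dots,N\}$ for $j\in\rel$.

\begin{theo}\label{thm}
Suppose that Assumptions~\ref{A1}--\ref{A3} and the conditions of
Section~\ref{sCond} hold, and let $q>0$. For $n$ large enough, the following
hold together with probability at least $1-n^{-q}$.
\begin{enumerate}
\item $\hat h\in\Hhp(\lceil T_n\rceil)$. If $\beta^{2p+1}>1/36$, then
$\hat h\in\Hhp(\lfloor T_n\rfloor)$.
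\item The estimation error satisfies
\[
|\hat f_{\hat h}(w)-f(w)|\leq
C_*\,(\log n)^{\frac{p(d-r+a)}{2p+r}}\,n^{-\frac p{2p+r}},
\quad\text{where}\quad
C_*:=\frac2p\,C_\lambda^{\frac{2p}{2p+r}}\sum_{j\in\rel}c_j^{\frac r{2p+r}}
\leq C .
\]
\end{enumerate}
\end{theo}

\begin{cor}\label{cor}
Suppose also that, for some $\nu>0$ and all large $n$, $\fX\geq n^{-\nu}$ on
$\U(x)$ almost surely. Then for every $s\geq1$,
\[
\big(\E|\hat f_{\hat h}(w)-f(w)|^s\big)^{1/s}
\leq C_*\,\varepsilon_n^{\frac p{2p+r}}+o(n^{-1}).
\]
\end{cor}

Part~2 of Theorem~\ref{thm} implies the error bound of \citep[Theorem~2]{N18} as
printed, with its constant $C$, for every $\beta\in(0,1)$. Part~1 is the
bandwidth statement of that theorem with two misprints corrected. First, the
printed upper index is $\lfloor T_n\rfloor$ for all $\beta$, although the proof
given there works with $\lceil T_n\rceil$. We obtain $\lceil T_n\rceil$ for all
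$\beta$, and $\lfloor T_n\rfloor$ in a range containing the recommended values
of $\beta$ near $1$. Second, the printed $C_\tau$ has
$\min_{j\in\rel}\partial_j^pf(w)$ without absolute values, although the proof
uses them. Without either correction the bandwidth statement is false
(Section~\ref{sExamples}).

Corollary~\ref{cor} corresponds to \citep[Corollary~3]{N18}, whose proof bounds
the weights by $1/\delta$ as if $f_X$ were known. We have made the lower bound
on $\fX$ explicit. It holds for $\fX=f_X$ and for the estimator constructed in
that paper, which is at least $L^{-1/4}$.

\section{Examples and a variant}\label{sExamples}

This section uses the notation and results of Section~\ref{sProofs}. Since
$T_n\to\infty$ and $T_{n+1}-T_n\to0$, the fractional part of $T_n$ visits every
open subinterval of $(0,1)$ infinitely often.

\paragraph{The upper index.}
If $\beta^{2p+1}<C_T$, then $T_n-\tau_n$ is a constant less than $1$. So
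$\Hhp(\lfloor T_n\rfloor)$ is empty for infinitely many $n$. An example is
$r=1$, $p=2$, $\beta=1/4$.

In fact the number $1/36$ in Theorem~\ref{thm} cannot be lowered. Let
$\rel=\{j\}$ and $\beta^{2p+1}<1/36$, and choose $\gamma\in(1,2]$ with
$36\gamma\beta^{2p+1}<1$. Here
$(h_0\beta^{T_n})^{2p+1}=C_\lambda^2\varepsilon_n/(36c_j^2)$. Writing
$\hat h_j=h_0\beta^{\theta_j}$, Proposition~\ref{prop} gives, on $\mathcal E$,
\[
T_n-\theta_j<\Delta:=\frac{\log(36\gamma)}{(2p+1)\log(1/\beta)}<1 .
\]
Hence $\theta_j>\lfloor T_n\rfloor$ whenever the fractional part of $T_n$
exceeds $\Delta$.

\paragraph{The absolute values.}
Let $\rel=\{1,2\}$ and $\partial_1^pf(w)<\partial_2^pf(w)<0$. Without absolute
values, the theorem would give
$\hat h_1,\hat h_2<b':=(16C_\lambda^2\varepsilon_n/c_1^2)^{1/(2p+2)}$. The last
shrinking of component $2$ would then occur at a bandwidth with
$h_1,h_2<b'/\beta$, where $Q_2(h)<16\beta^{-2p-2}c_2^2/c_1^2$. For $c_1/c_2$
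large this contradicts \eqref{eTest}.

\paragraph{Updating after each test.}
In this variant the bandwidths visited still belong to $\Hn$. When $j$ is
tested, all components are at least $\beta h_j$ and the active ones are at most
$h_j$. The only change in the proof is therefore a factor $\beta^{1-r}$ on the
right of \eqref{eUpper}. If $\beta^{r-1}>1/16$, we choose
$\gamma<16\beta^{r-1}$, so that $\hat h_j<b$ still holds. By \eqref{eConst},
Theorem~\ref{thm} then holds with the constant $C$ in place of $C_*$. For
arbitrary $\beta$ the same is true once $C_\tau$ and $C_T$ are replaced by
$\beta^{1-r}C_\tau$ and $\beta^{r-1}C_T$.

\section{Proofs}\label{sProofs}

\subsection{Outline of the proofs}

Lemma~\ref{lNoise} bounds the noise of an arbitrary kernel sum, and is the only
probabilistic step in the proof of the theorem. Lemma~\ref{lMean} describes the
mean. Proposition~\ref{prop} deduces where the algorithm stops, and the theorem
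follows by substitution.

Throughout, $n$ is large enough. The symbols $O(\cdot)$ and $o(\cdot)$ refer to
$n\to\infty$, with nonrandom bounds that are uniform in the bandwidth.

\subsection{Intermediate results}

A round starts only if $V_h\geq L/n$, and it multiplies $V_h$ by at least
$\beta^d$. So every bandwidth visited, including $\hat h$, lies in the grid
\[
\Hn:=\big\{h\in\{h_0,\beta h_0,\beta^2h_0,\dots\}^d:\ V_h\geq\beta^dL/n\big\},
\]
which has $O(L^d)$ elements. For a bounded measurable $G:\R^d\to\R$ vanishing
outside $S^d$, define
\[
\hat F_h(G):=\frac1{nV_h}\sum_{i=1}^n\frac{G((w-W_i)/h)}{\fX(X_i)},\qquad
F_h(G):=\int G(z)f(w-hz)\,dz,\qquad
\sigma_h:=\sqrt{\frac L{nV_h}} .
\]

\begin{lem}[Behaviour of kernel sums]\label{lNoise}
For every such $G$ and every $q>0$, there is a constant $A$ such that, with
probability at least $1-n^{-q}$,
\[
|\hat F_h(G)-F_h(G)|\leq A\sigma_h\qquad\text{for all }h\in\Hn .
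\]
\end{lem}

Let $G_0(z):=\prod_kK(z_k)$ and $G_j(z):=-J(z_j)\prod_{k\neq j}K(z_k)$ for
$1\leq j\leq d$. The function $m(h):=F_h(G_0)$ is defined on the \emph{closed}
cube $[0,h_0]^d$, and $m(0)=f(w)$. For positive $h$,
\[
h_j\frac{\partial}{\partial h_j}
\Big[\frac1{V_h}G_0\Big(\frac{w-u}h\Big)\Big]
=\frac1{V_h}G_j\Big(\frac{w-u}h\Big).
\]
Summing this identity over the weighted data gives $h_jZ_{hj}=\hat F_h(G_j)$.
Integrating it against $f(u)\,du$ gives $h_j\partial_jm(h)=F_h(G_j)$. We apply
Lemma~\ref{lNoise} to $G_0,\dots,G_d$ with exponent $q+1$. This yields an event
$\mathcal E$ of probability at least $1-n^{-q}$ on which, for all $h\in\Hn$ and
all $j$,
\begin{equation}\label{eEvent}
\hat f_h(w)=m(h)+O(\sigma_h),\qquad
h_jZ_{hj}=h_j\partial_jm(h)+O(\sigma_h).
\end{equation}

\begin{lem}[Behaviour of the mean]\label{lMean}
Uniformly in $h\in(0,h_0]^d$ and $1\leq j\leq d$,
\[
|\partial_jm(h)|=(1+o(1))\,c_jh_j^{p-1},\qquad
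|m(h)-f(w)|\leq\frac{1+o(1)}p\sum_{k\in\rel}c_kh_k^p .
\]
\end{lem}

Fix $\gamma\in(1,2]$, and define two levels
\[
b:=h_0\beta^{\tau_n},\qquad
\ell:=(36/\gamma)^{\frac1{2p+1}}\,h_0\beta^{T_n}.
\]
By the definitions of $\tau_n$ and $T_n$,
\begin{equation}\label{eLevels}
b^{2p+r}=C_\tau\varepsilon_n,\qquad
\ell^{2p+1}=\frac{36\,C_T}\gamma\,b^{2p+1}.
\end{equation}
Thus $\ell<b$, and both are constant multiples of $\varepsilon_n^{1/(2p+r)}$.

\begin{prop}[Behaviour of \CDRodeo]\label{prop}
On $\mathcal E$, we have $\hat h_j=h_0$ for $j\notin\rel$, and
\[
\beta\ell<\hat h_j<
\Big(\frac{\gamma C_\lambda^2\varepsilon_n}{c_j^2}\Big)^{\frac1{2p+r}}<b
\qquad\text{for }j\in\rel .
\]
\end{prop}

\subsection{Proofs of Theorem~\ref{thm} and Corollary~\ref{cor}}

\subsubsection{Proof of Theorem~\ref{thm}}

Work on $\mathcal E$ and write $\hat h_j=h_0\beta^{\theta_j}$. Since
$\ell>h_0\beta^{T_n}$, Proposition~\ref{prop} gives $\tau_n<\theta_j<T_n+1$ for
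$j\in\rel$, and $\theta_j=0$ otherwise. So $\hat h\in\Hhp(\lceil T_n\rceil)$.
If $36\beta^{2p+1}>1$, choose $\gamma\leq36\beta^{2p+1}$. Then
$\beta\ell\geq h_0\beta^{T_n}$, so $\theta_j<T_n$. This proves part~1.

Put $\alpha:=p/(2p+r)$. The lower bound of Proposition~\ref{prop} and $a>1$ give
\[
\sigma_{\hat h}^2\leq\frac{L^{1+d-r}}{n(\beta\ell)^r}
=L^{1-a}\frac{\varepsilon_n}{(\beta\ell)^r}=o(\varepsilon_n^{2\alpha}).
\]
By \eqref{eEvent}, Lemma~\ref{lMean} and the upper bound of
Proposition~\ref{prop},
\[
|\hat f_{\hat h}(w)-f(w)|
\leq\frac{1+o(1)}p\sum_{j\in\rel}c_j
\Big(\frac{\gamma C_\lambda^2\varepsilon_n}{c_j^2}\Big)^{\alpha}
+O(\sigma_{\hat h})
=\Big(\frac{\gamma^\alpha}2+o(1)\Big)C_*\varepsilon_n^\alpha .
\]
As $\gamma^\alpha<2$, this is at most $C_*\varepsilon_n^\alpha$. Finally, we
keep only the first term of $C$ and use $C_\tau\geq(4C_\lambda/c_{\max})^2$,
which holds with or without the absolute values in $C_\tau$:
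\begin{equation}\label{eConst}
C\geq\frac{2r}p\,c_{\max}C_\tau^\alpha
\geq16^\alpha\,\frac{2r}p\,C_\lambda^{2\alpha}c_{\max}^{1-2\alpha}
\geq16^\alpha C_* .
\end{equation}
This proves part~2.\qed

\subsubsection{Proof of Corollary~\ref{cor}}

Since $\hat h\in\Hn$, almost surely
$|\hat f_{\hat h}(w)|\leq\|K\|_\infty^dn^\nu/V_{\hat h}=O(n^{1+\nu})$. Apply
Theorem~\ref{thm} with $q=s(3+\nu)$. By Minkowski's inequality, the exceptional
event adds at most $O(n^{1+\nu-q/s})=O(n^{-2})$ to the bound.\qed

\subsection{Proofs of Proposition~\ref{prop} and the lemmas}

\subsubsection{Proof of Proposition~\ref{prop}}

We have $h_j\lambda_{hj}=C_\lambda L^{(a-1)/2}\sigma_h$, so
$\sigma_h=o(h_j\lambda_{hj})$. By \eqref{eEvent} and Lemma~\ref{lMean},
uniformly on $\Hn$,
\[
\frac{|Z_{hj}|}{\lambda_{hj}}=(1+o(1))\sqrt{Q_j(h)}+o(1),
\qquad\text{where}\quad
Q_j(h):=\frac{c_j^2h_j^{2p}\,nV_h}{C_\lambda^2L^a}.
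\]
Consequently, at every test of the run,
\begin{equation}\label{eTest}
j\text{ is shrunk}\ \Longrightarrow\ Q_j(h)>1/\gamma,
\qquad
j\text{ is deactivated}\ \Longrightarrow\ Q_j(h)<\gamma .
\end{equation}
For $j\notin\rel$ we have $Q_j=0$, so $j$ is deactivated at its first test.
Hence, throughout the run, the irrelevant components equal $1/L$ and
\[
Q_j(h)=\frac{c_j^2}{C_\lambda^2\varepsilon_n}\,h_j^{2p}\prod_{k\in\rel}h_k .
\]
Note also that the active components share a common value, which is the smallest
component of $h$.

\emph{Upper bound.} Suppose $j\in\rel$ is deactivated at $h$. Then
$\hat h_j=h_j$ and $\prod_{k\in\rel}h_k\geq h_j^r$, so \eqref{eTest} gives
\begin{equation}\label{eUpper}
\hat h_j^{2p+r}<\gamma C_\lambda^2\varepsilon_n/c_j^2 .
\end{equation}
The right-hand side is less than
$16C_\lambda^2\varepsilon_n/c_{\min}^2=b^{2p+r}$.

\emph{Lower bound.} Suppose $j\in\rel$ is tested at $h$, with $h_j\leq\ell$.
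Every relevant component is then less than $b$: the active ones equal $h_j$, and
the inactive ones satisfy \eqref{eUpper}. By \eqref{eLevels},
\[
Q_j(h)\leq\frac{c_{\max}^2\,\ell^{2p+1}b^{r-1}}{C_\lambda^2\varepsilon_n}
=\frac{36}\gamma\cdot\frac{c_{\max}^2C_TC_\tau}{C_\lambda^2}=\frac1\gamma ,
\]
so $j$ is not shrunk. The relevant components start at $h_0>\ell$, and therefore
stay above $\beta\ell$ during the whole run.

In particular $V_h\geq L^{r-d}(\beta\ell)^r>L/n$ at all times, because $\ell^r$
is of order $\varepsilon_n^{r/(2p+r)}$ and $r/(2p+r)<1$. So the loop ends only
when every component has been deactivated, and \eqref{eUpper} holds for all
$j\in\rel$.\qed

\subsubsection{Proof of Lemma~\ref{lNoise}}

By Condition~(ii), outside an event of probability at most $e^{-L^{5/4}}$ we
have $|f_X/\fX-1|\leq\eta$ on $\U(x)$. Then, for all $h\in\Hn$ simultaneously,
\[
\hat F_h(G)\leq\frac1{nV_h}\sum_{i=1}^n\xi_i,
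\qquad\text{where}\quad
\xi_i:=\frac{(G+\eta|G|)\big((w-W_i)/h\big)}{f_X(X_i)} .
\]
Fix $h\in\Hn$. From $\beta^dL/n\leq V_h\leq L^{-d}$ we get $\sigma_h=O(1)$ and
$\eta=O(\sigma_h)$. The $\xi_i$ are i.i.d.\ and vanish unless $W_i\in\U(w)$,
where $f$ and $1/f_X$ are bounded. The change of variables $u=w-hz$ thus gives
\[
\xi_i=O(1),\qquad
\E\xi_i=V_hF_h(G+\eta|G|)=V_h\big(F_h(G)+O(\sigma_h)\big),\qquad
\E\xi_i^2=O(V_h).
\]
We use $e^t\leq1+t+t^2e^{|t|}$ with $t=\sigma_h\xi_i=O(1)$. For a constant
$B>0$ independent of $n$ and $h$,
\[
\E e^{\sigma_h\xi_i}\leq\exp\big(\sigma_hV_hF_h(G)+B\sigma_h^2V_h\big).
\]
Since $nV_h\sigma_h^2=\log n$, Markov's inequality for
$\exp(\sigma_h\sum_i\xi_i)$ yields
\[
\PP\Big(\frac1{nV_h}\sum_{i=1}^n\xi_i>F_h(G)+A\sigma_h\Big)\leq n^{B-A}.
\]
The same argument applies to $-G$, and we may use one $B$ for both signs. Take
$A=B+q+1$ and sum over $h\in\Hn$. The total failure probability is at most
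$e^{-L^{5/4}}+O(L^dn^{-q-1})\leq n^{-q}$.\qed

\subsubsection{Proof of Lemma~\ref{lMean}}

If $j\notin\rel$, then $m$ does not depend on $h_j$ and $c_j=0$. Let $j\in\rel$.
Differentiating under the integral, for $h\in[0,h_0]^d$ and $1\leq s\leq p$,
\[
\partial_j^sm(h)=\int(-z_j)^s\,(\partial_j^sf)(w-hz)\prod_{k=1}^dK(z_k)\,dz .
\]
When $h_j=0$, the point $w-hz$ does not depend on $z_j$. The integral then
vanishes for $1\leq s<p$, because $K$ has order $p$. So the Taylor--Lagrange
formula for $\partial_jm$, in the variable $h_j$ at $0$, reduces to its
remainder:
\[
\partial_jm(h)=\frac{h_j^{p-1}}{(p-1)!}\,\partial_j^pm(h')
\qquad\text{for some }h'\in[0,h_0]^d
\]
(with $h'=h$ if $p=1$). As $\partial_j^pf$ is continuous and $h_0\to0$,
$\partial_j^pm(h')$ tends to $(-1)^p\mu\,\partial_j^pf(w)\neq0$, uniformly in
$h'$. This is the first claim. The second follows from it:
\[
|m(h)-m(0)|\leq\int_0^1\sum_{k=1}^dh_k|\partial_km(th)|\,dt
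=(1+o(1))\sum_{k\in\rel}c_kh_k^p\int_0^1t^{p-1}\,dt ,
\]
and $m(0)=f(w)$.\qed

\end{document}
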